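# A Short Proof of the Structure Theorem for Higher Order Total Variation Regularization on an Interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pöschl and Scherzer described the minimizers of $\frac1p\int_{-1}^1|u-u^\delta|^p+\alpha|D^ku|$, for $p=1,2$, in terms of the $k$-th primitive of a dual minimizer. We give a short proof of their theorem for all $k\ge1$ and $1\le p<\infty$. It consists in inserting one pair of functions into a duality inequality, which we derive from the Hahn–Banach theorem. The dual constraint set is never computed, and no cases in $p$ or $k$ are distinguished. One chain of inequalities in the original statement needs a correction for $k\ge2$. We prove the corrected chain and give counterexamples to the printed one.

*Key words and phrases.* Bounded variation, higher order regularization, Fenchel duality, contact set.

## 1. Introduction

We consider the approximation of data $u^\delta\in L^p(\Omega)$ by minimizers of

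$$\mathcal F_{p,k}(u):=\frac1p\int_\Omega|u-u^\delta|^p+\alpha\,|D^ku|\,,\qquad 1\le p<\infty,\quad k\ge1,\quad\alpha>0 .$$

For $p=2$ and $k=1$, Y. Meyer [Mey01] characterized the minimizers by a dual norm. Pöschl & Scherzer [PoeSch06] extended this to higher order penalties. For $\Omega=(-1,1)$ they obtained a structure theorem [PoeSch06, Theorem 5.1], on which their explicit solutions rest. If $\rho$ is the $k$-th primitive of $(-1)^k$ times a dual minimizer, then:

1. a minimizer is a polynomial on intervals where $|\rho|<\alpha$;
2. it equals the data on intervals where $|\rho|=\alpha$;
3. its $(k-1)$-th derivative decreases across a contact with $\rho=\alpha$.

We take this as the main theorem of [PoeSch06] and prove it as Theorem 4.2.

The original proof identifies the dual constraint set with a tube and constructs perturbations inside the tube, separately for the different assertions and for $k=1$ and $k>1$. The same approach is used for total generalized variation in [PoeSch13]. Bredies, Kunisch & Valkonen [BreKunVal11] and Papafitsoros & Bredies [PapBre13] treat that functional by means of a predual problem in a Sobolev space and the subdifferential of the Radon norm; see also [IglWal22]. Overgaard [Ove17] gave an elementary treatment of $p=2$, $k=1$ by Hilbert space projection onto the tube. Grasmair [Gra07] characterized one-dimensional minimizers by duality for convex fidelity terms and non-uniform higher order penalties. We therefore claim no novelty for the range of $p$ and $k$. We have not compared our proof with his in detail.

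Our simplification is that the tube need not be identified at all. We remove from $D^ku$ the part whose sign contradicts the theorem, and we remove the residual $u-u^\delta$ where the dual minimizer vanishes. The duality inequality then shows that nothing was removed. This one substitution replaces the computation of the conjugate functionals, the bound $|\rho|\le\alpha$, the boundary conditions at $x=1$, the integration by parts against $u$ and the Kuhn–Tucker conditions. These steps are also needed in the usual argument by complementary slackness.

The ingredients are classical. Lemma 2.1 is Fenchel–Rockafellar duality with its standard perturbation proof [EkeTem76]. Truncated powers were used for discrete data by Mammen & van de Geer [MamGee97], and primal test directions by Dümbgen & Kovac [DueKov09]. Varying the unknown measure directly is familiar from problems with a Radon norm penalty, see for instance [BarEtAl18].

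Section 2 contains the duality inequality. For completeness, Section 3 recovers the abstract characterizations of [PoeSch06] by textbook arguments; it is not needed later. Section 4 proves the structure theorem, and Section 5 shows why its original wording has to be corrected.

**Prerequisites for this paper:** We use the identification $L^p(\Omega)^*=L^{p_*}(\Omega)$, where $1/p+1/p_*=1$, and the two facts recalled in Appendix A. We also use the Hahn–Banach theorem in the following form [ReeSim80, Theorem III.5]: *if $q$ is a real-valued convex function on a real vector space and $q(0)=0$, then there is a linear functional $\ell\le q$.* No result of [PoeSch06] is used.

## 2. Fenchel Duality

Let $X$ be a real normed space. Let $\mathcal S:X\to[0,\infty)$ be convex and bounded on the unit ball, and let $\mathcal R:X\to[0,\infty]$ be convex with $\mathcal R(0)=0$. Put $\mathcal F=\mathcal S+\alpha\mathcal R$. The dual functional $\mathcal S^*(u^*)+(\alpha\mathcal R)^*(-u^*)$ on $X^*$ is, by the definition of the Fenchel transform,

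$$\mathcal F^*(u^*):=\sup_{v,w\in X}\big\{\langle u^*,w-v\rangle-\mathcal S(w)-\alpha\mathcal R(v)\big\}.\tag{2.1}$$

These assumptions hold for $\mathcal F_{p,k}$ on $X=L^p(\Omega)$.

**Lemma 2.1.** *Let $u$ minimize $\mathcal F$. Then $\mathcal F^*$ has a minimizer, and every minimizer $u^*$ of $\mathcal F^*$ satisfies*

$$\langle u^*,w-v\rangle\le\mathcal S(w)-\mathcal S(u)+\alpha\big(\mathcal R(v)-\mathcal R(u)\big)\qquad\text{for all }v,w\in X.\tag{2.2}$$

*Conversely, any pair $(u,u^*)$ with $\mathcal R(u)<\infty$ that satisfies (2.2) consists of minimizers of $\mathcal F$ and $\mathcal F^*$.*

*Proof.* Inequality (2.2) says that $\mathcal F^*(u^*)\le-\mathcal F(u)$. Taking $w=v$ in (2.1) gives $\mathcal F^*(v^*)\ge-\mathcal F(v)$ for all $v$ and $v^*$. This proves the converse. It also shows that, for the first assertion, it suffices to find one $u^*$ satisfying (2.2).

The function

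$$q(h):=\inf_{v\in X}\big\{\mathcal S(v+h)+\alpha\mathcal R(v)\big\}-\mathcal F(u)$$

is convex, because the expression in braces is jointly convex in $(v,h)$. Moreover $q(0)=0$ and $-\mathcal F(u)\le q\le\mathcal S$, so $q$ is real-valued. By the Hahn–Banach theorem there is a linear functional $u^*\le q$. It is continuous since $u^*\le\mathcal S$. Taking $h=w-v$ gives (2.2). □

## 3. Characterization of Minimizers

The first statement contains [PoeSch06, Theorem 4.3] and, for $u=0$, its Corollary 4.4. One-sided directional derivatives are allowed to be infinite.

**Proposition 3.1.** *Let $\mathcal S,\mathcal R:X\to\mathbb R\cup\{+\infty\}$ be any convex functionals that are finite at $u$. Then $u$ minimizes $\mathcal F=\mathcal S+\alpha\mathcal R$ if and only if $-\mathcal S'(u;h)\le\alpha\mathcal R'(u;h)$ for all $h\in X$.*

*Proof.* We show that the inequality for a given $h$ is equivalent to minimality on the ray $u+th$, $t>0$. Both hold trivially if $\mathcal S$ or $\mathcal R$ is $+\infty$ on the whole ray. Otherwise both functionals are finite for small $t$, and monotonicity of difference quotients gives

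$$\mathcal S'(u;h)+\alpha\mathcal R'(u;h)=\inf_{t>0}\frac{\mathcal F(u+th)-\mathcal F(u)}{t}.\qquad\square$$

For the second statement put

$$\|u^*\|_*:=\inf\{c\ge0:\ |\langle u^*,v\rangle|\le c\,\mathcal R(v)\text{ whenever }\mathcal R(v)<\infty\}.$$

**Corollary 3.2.** *In the setting of Section 2, assume that $\mathcal R(tv)=|t|\mathcal R(v)$ for $t\ne0$. Then $u$ and $u^*$ minimize $\mathcal F$ and $\mathcal F^*$ if and only if*

$$u^*\in\partial\mathcal S(u),\qquad\|u^*\|_*\le\alpha,\qquad\langle u^*,u\rangle=-\alpha\mathcal R(u).$$

*Proof.* In (2.2), the choice $v=u$ gives the first condition. The choices $w=u$ and $v\in\{0,2u\}$ give the third. Then $w=u$ with arbitrary $v$ gives the second. Conversely, the three conditions add up to (2.2). □

Corollary 3.2 applies to $\mathcal F_{p,k}$ in every space dimension. For $p>1$ its first condition reads $u^*=|u-u^\delta|^{p-1}\operatorname{sgn}(u-u^\delta)$. In this case $0$ is a minimizer exactly when $\big\||u^\delta|^{p-1}\operatorname{sgn}u^\delta\big\|_*\le\alpha$. This is the extension of Meyer's result in [PoeSch06, Example 4.11], written with the dual norm $\|\cdot\|_*$.

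## 4. Structure of Minimizers on an Interval

From now on $\Omega=(-1,1)$. For $u^*\in L^1(\Omega)$ define

$$\rho[u^*](t):=(-1)^k\int_{-1}^t\frac{(t-x)^{k-1}}{(k-1)!}\,u^*(x)\,dx .\tag{4.1}$$

This continuous function is $(-1)^k$ times the $k$-fold iterated integral of $u^*$ starting at $-1$, as in [PoeSch06, (5.1)].

**Lemma 4.1.** *For every finite signed measure $\nu$ on $\Omega$ there is a bounded function $h$ such that*

$$D^kh=\nu\qquad\text{and}\qquad\int_\Omega u^*h=\int_\Omega\rho[u^*]\,d\nu\quad\text{for all }u^*\in L^1(\Omega).$$

*Proof.* Put $h(x):=(-1)^k\int_{(x,1)}\frac{(t-x)^{k-1}}{(k-1)!}\,d\nu(t)$. The second identity is Fubini's theorem. For $u^*=\phi^{(k)}$ with $\phi\in C_c^\infty(\Omega)$ we have $\rho[u^*]=(-1)^k\phi$, and the second identity becomes the first. □

**Theorem 4.2.** *Let $\Omega=(-1,1)$, $1\le p<\infty$, $k\ge1$, $\alpha>0$ and $u^\delta\in L^p(\Omega)$. Let $u$ be any minimizer of $\mathcal F_{p,k}$, let $u^*$ be any minimizer of $\mathcal F_{p,k}^*$, and put $\rho=\rho[u^*]$. Then*

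$$D^ku\le0\ \text{ on }\{\rho>-\alpha\},\qquad D^ku\ge0\ \text{ on }\{\rho<\alpha\},\qquad u=u^\delta\ \text{ a.e. on }\{u^*=0\}.\tag{4.2}$$

*In particular, the following hold, with functions identified when they agree almost everywhere.*

**(a)** *If $|\rho|<\alpha$ on $(a,b)\subset\Omega$, then $u$ is a polynomial of degree at most $k-1$ on $(a,b)$.*

**(b)** *If $|\rho|=\alpha$ on $(a,b)\subset\Omega$, then $u=u^\delta$ on $(a,b)$.*

**(c)** *Let $-1\le x_1<x_2\le x_3<x_4\le1$. Assume that $\rho=\alpha$ on $[x_2,x_3]$ and $|\rho|<\alpha$ on $(x_1,x_4)\setminus[x_2,x_3]$. Then*

$$u=\begin{cases}\sum_{i=0}^{k-1}c_ix^i&\text{on }(x_1,x_2),\\ u^\delta&\text{on }(x_2,x_3),\\ \sum_{i=0}^{k-1}d_ix^i&\text{on }(x_3,x_4),\end{cases}\qquad\text{with }d_{k-1}\le c_{k-1}.$$

*If $x_2<x_3$, then the distributional derivative $(u^\delta)^{(k-1)}$ is a nonincreasing function on $(x_2,x_3)$, and*

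$$(k-1)!\,d_{k-1}\le\inf_{(x_2,x_3)}(u^\delta)^{(k-1)}\le\sup_{(x_2,x_3)}(u^\delta)^{(k-1)}\le(k-1)!\,c_{k-1}.\tag{4.3}$$

*Proof.* Since $\mathcal F_{p,k}(u)\le\mathcal F_{p,k}(0)<\infty$, the derivative $D^ku$ is a finite measure. Let $\mu^+-\mu^-$ be its Jordan decomposition. Let $\nu^+$ be the restriction of $\mu^+$ to $\{\rho>-\alpha\}$, and let $\nu^-$ be the restriction of $\mu^-$ to $\{\rho<\alpha\}$. Take $h$ from Lemma 4.1 for $\nu=\nu^+-\nu^-$, and put

$$v:=u-h,\qquad w:=\begin{cases}u^\delta&\text{on }Z:=\{u^*=0\},\\ u&\text{elsewhere.}\end{cases}$$

Then

$$\begin{aligned}
\langle u^*,w-v\rangle&=\langle u^*,h\rangle=\int\rho\,d\nu^+-\int\rho\,d\nu^-,\\
|D^kv|&=|D^ku|-\nu^+(\Omega)-\nu^-(\Omega),\\
\mathcal S(w)&=\mathcal S(u)-\frac1p\int_Z|u-u^\delta|^p .
\end{aligned}$$

Hence (2.2) reads

$$\int(\alpha+\rho)\,d\nu^++\int(\alpha-\rho)\,d\nu^-+\frac1p\int_Z|u-u^\delta|^p\le0 .$$

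The first two integrands are strictly positive on the sets that carry $\nu^+$ and $\nu^-$, and the third is nonnegative. So $\nu^+=\nu^-=0$ and $u=u^\delta$ a.e. on $Z$. This is (4.2).

(a) By (4.2), $D^ku=0$ on $(a,b)$.

(b) The continuous function $\rho$ is constant on $(a,b)$. Hence $u^*=(-1)^k\rho^{(k)}=0$ a.e. there, and (4.2) applies.

(c) The form of $u$ follows from (a) and (b). Since $\rho>-\alpha$ on $(x_1,x_4)$, (4.2) shows that $u^{(k-1)}$ is nonincreasing there. On the three subintervals it equals $(k-1)!\,c_{k-1}$, $(u^\delta)^{(k-1)}$ and $(k-1)!\,d_{k-1}$, in this order. □

**Remark 4.3.** The case $x_2=x_3$ of (c) is part (c′) of [PoeSch06, Theorem 5.1]. The hypothesis $\rho(x_1)=\rho(x_4)=0$ made there is not needed. Contact with $\rho=-\alpha$ is covered by changing the signs of $u^\delta$, $u$ and $u^*$.

**Remark 4.4.** The tube bound was not used, but it follows from the same two lemmas. For $t\in\Omega$ take $\nu=\pm\delta_t$, $v=u-h$ and $w=u$ in (2.2). This gives $\pm\rho(t)\le\alpha$.

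## 5. An Analytical Example

In part (c) of [PoeSch06, Theorem 5.1], the chain (4.3) is printed without the factorials and with each of its four terms multiplied by $(-1)^{k-1}$. For $k=1$ this agrees with (4.3). For every $k\ge2$ it is false, so that (4.3) is a necessary correction.

**Example 5.1.** Let $p=2$. Choose $\rho\in C_c^\infty(\Omega)$ supported in $[-\frac34,\frac34]$, with $0\le\rho\le\alpha$ and $\{\rho=\alpha\}=[-\frac12,\frac12]$. Choose $u$ with

$$u^{(k-1)}(x)=-\max\{-\tfrac12,\min\{x,\tfrac12\}\},$$

and put $u^*:=(-1)^k\rho^{(k)}$ and $u^\delta:=u-u^*$. Then $\rho[u^*]=\rho$.

We check the optimality of this pair. Since $u^*=u-u^\delta$, we have $\langle u^*,w-u\rangle\le\mathcal S(w)-\mathcal S(u)$ for all $w$. Since $\pm\rho/\alpha$ is an admissible test function in (A.1), we have $-\langle u^*,v\rangle\le\alpha|D^kv|$ for all $v$. Finally,

$$\langle u^*,u\rangle=\int\rho\,u^{(k)}=-\alpha=-\alpha|D^ku| .$$

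Adding these relations gives (2.2), so $u$ and $u^*$ are minimizers by Lemma 2.1.

The hypotheses of (c), including $\rho(x_1)=\rho(x_4)=0$, hold with $x_4=-x_1=\frac34$ and $x_3=-x_2=\frac12$. We have

$$c_{k-1}=-d_{k-1}=\frac1{2\,(k-1)!},\qquad(u^\delta)^{(k-1)}(x)=-x\quad\text{on }(x_2,x_3).$$

For even $k$ the printed chain would give $c_{k-1}\le d_{k-1}$. For odd $k\ge3$ it would give $\frac12\le c_{k-1}$. Both are false. In contrast, (4.3) holds, with equality at both ends.

## Appendix A. Functions of Bounded Variation

For $u\in L^1(\Omega)$ and $\Omega=(-1,1)$, the penalty is

$$|D^ku|:=\sup\Big\{\int_\Omega u\,\phi^{(k)}:\ \phi\in C_c^\infty(\Omega),\ |\phi|\le1\Big\}.\tag{A.1}$$

In higher dimensions $\phi$ is tensor-valued and $\phi^{(k)}$ is replaced by its $k$-fold divergence. Section 3 uses only that the resulting functional is convex and absolutely homogeneous. In Section 4 we use two standard facts (cf. [AmbFusPal00, Chapters 1 and 3]).

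1. By the Riesz representation theorem, $|D^ku|$ is finite exactly when the distribution $D^ku$ is a finite signed measure $\mu$. In that case $|D^ku|=\mu^+(\Omega)+\mu^-(\Omega)$.
2. A distribution on an interval with vanishing derivative is constant. Hence, if $D^ku=\mu$ on $(a,b)$, then $u^{(k-1)}(x)=\text{const}+\mu((a,x])$. In particular $u^{(k-1)}$ is nonincreasing if $\mu\le0$, and $u$ is a polynomial of degree at most $k-1$ if $\mu=0$.

## References

[AmbFusPal00] L. Ambrosio, N. Fusco and D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press, 2000.

[BarEtAl18] L. Baratchart, C. Villalobos Guillen, D. P. Hardin, M. C. Northington and E. B. Saff. *Inverse potential problems for divergence of measures with total variation regularization*. arXiv:1809.08334, 2018.

[BreKunVal11] K. Bredies, K. Kunisch and T. Valkonen. *Properties of $L^1$-$TGV^2$: the one-dimensional case*. SFB-Report 2011-006, Graz, 2011.

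[DueKov09] L. Dümbgen and A. Kovac. *Extensions of smoothing via taut strings*. Electron. J. Stat. **3**, 41–75, 2009.

[EkeTem76] I. Ekeland and R. Temam. *Convex Analysis and Variational Problems*. North-Holland, 1976.

[Gra07] M. Grasmair. *Convex regularization methods with non-uniform total variation penalization*. FSP Report No. 57, Industrial Geometry, 2007.

[IglWal22] J. A. Iglesias and D. Walter. *Extremal points of total generalized variation balls in 1D: characterization and applications*. J. Convex Anal. **29**, 1251–1290, 2022.

[MamGee97] E. Mammen and S. van de Geer. *Locally adaptive regression splines*. Ann. Statist. **25**, 387–413, 1997.

[Mey01] Y. Meyer. *Oscillating Patterns in Image Processing and Nonlinear Evolution Equations*. University Lecture Series **22**, Amer. Math. Soc., 2001.

[Ove17] N. C. Overgaard. *On the taut string interpretation of the one-dimensional Rudin–Osher–Fatemi model: a new proof, a fundamental estimate and some applications*. arXiv:1710.10985, 2017.

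[PapBre13] K. Papafitsoros and K. Bredies. *A study of the one dimensional total generalised variation regularisation problem*. arXiv:1309.5900, 2013.

[PoeSch06] C. Pöschl and O. Scherzer. *Characterization of minimizers of convex regularization functionals*. FSP Report No. 34, Industrial Geometry, 2006. (Statement numbers and the correction refer to this report.)

[PoeSch13] C. Pöschl and O. Scherzer. *Exact solutions of one-dimensional TGV*. arXiv:1309.7152, 2013.

[ReeSim80] M. Reed and B. Simon. *Methods of Modern Mathematical Physics I: Functional Analysis*. Revised edition, Academic Press, 1980.
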